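# Complete Finite Prefixes of Symbolic Unfoldings, One Event at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Würdemann, Chatain, Haar and Panneke extended the unfolding algorithm of Esparza, Römer and Vogler to finite safe high-level Petri nets with guards in a decidable theory. They proved that it terminates with a complete finite prefix in two situations. In the first, the net has finitely many reachable markings. In the second, all reachable markings can be reached within a bounded number of steps, the adequate order refines size, and cut-offs are determined by comparison with arbitrary configurations. We give a short, self-contained proof of both results. It rests on the fact that a configuration which is minimal for some marking remains minimal for some marking when a last event is deleted. Checking this involves a single firing, so no part of the unfolding has to be copied from one configuration to another.

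**Keywords:** High-level Petri Nets, Symbolic Unfoldings, Complete Prefixes, Adequate Orders

## Introduction

In [6], McMillan shows how to truncate the unfolding of a finite-state Petri net without losing a reachable marking. Esparza, Römer and Vogler [3] obtain smaller prefixes by adding events according to an *adequate order*. Their procedure is known as the ERV-algorithm. Heljanko [4] lets cut-off events be justified by configurations other than cones, and Khomenko, Koutny and Vogler [5] describe the resulting prefixes independently of any algorithm. For high-level nets, Chatain and Jard [1] define the *symbolic unfolding*, in which a configuration represents a whole set of markings. Sets of states also appear in the unfoldings of Sousa et al. [7], where an event is cut off if a single smaller event subsumes it.

In [8], Würdemann, Chatain, Haar and Panneke carry the ERV-algorithm over to symbolic unfoldings of finite safe nets with decidable guards. Their main theorem [8, Thm. 4.4] concerns *symbolically compact* nets, in which a bounded number of firings suffices to reach each of the possibly infinitely many reachable markings. For these nets, the algorithm with the *cut-off\** criterion terminates with a complete finite prefix, provided the adequate order refines size.

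In this paper, we give a simpler proof of that theorem (Theorem 3.1). The same three lemmas yield the result of [8] for nets with finitely many reachable markings and arbitrary adequate orders, including its size bound for total orders (Theorem 2.8). The definitions, the algorithm and the two statements are due to [8], but we use none of the results proved there.

### Distinctions from the Original Proof

The proof in [8] follows [3]. It takes a configuration containing a cut-off event and moves the part outside that event's cone onto a smaller configuration. On the symbolic level this is laborious, because two configurations that share a marking need not have isomorphic futures. We delete events one at a time instead, with the following effects.

- We need no futures of configurations, no monomorphisms into them, and no inverses of these monomorphisms [8, Props. 1.9, 2.4, 2.6]. The transport of instantiations and the descent in [8, Prop. 2.11] also disappear. Lemma 2.4 takes their place.
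- The loop of the algorithm is analyzed once, in Lemma 2.6. This lemma serves for completeness, for termination and for the size bound.
- Decidability of the cut-off test is read off from the definitions, replacing the four statements of [8, Sec. 5]. This also corrects the formula given there when a transition has no output place.

Several ingredients are classical. Lemmas 2.4 and 2.6 are analogues of the two facts behind Dijkstra's algorithm [2]: initial segments of shortest paths are shortest, and nearer vertices are settled first. Minimal configurations and the count of events by depth come from [3]. One-event extensions are used in [3] and [8, App. A.1] to verify that a particular order is adequate. Here they carry the correctness proof itself.

## 1. High-level nets & their symbolic unfoldings

Sections 1.1 and 1.2 present the setting of [1, 8] in lighter notation.

### 1.1. High-level Petri nets

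A *high-level Petri net* $N$ has a set $Col$ of colors, finite sets $P$ of places and $T$ of transitions, and finitely many arcs between places and transitions, each labeled by a variable. A transition $t$ has a *guard* $\iota(t)$, a formula whose free variables belong to the set $Var(t)$ of variables on its arcs. A *mode* of $t$ is an assignment $\sigma:Var(t)\to Col$ satisfying the guard.

A *marking* is a multi-set over $P\times Col$. Firing $t$ in mode $\sigma$ removes a token $(p,\sigma(v))$ for each arc from $p$ to $t$ labeled $v$, and adds tokens along the output arcs in the same way. We write $M[t,\sigma\rangle$ if the tokens to be removed are present in $M$, and $M[t,\sigma\rangle M'$ if the result is $M'$. Omitting $\sigma$ means "in some mode", and $t$ is *enabled* in $M$ if $M[t\rangle$.

The net comes with a nonempty set $\mathcal M_0$ of initial markings, all marking the same places. The set of markings reachable from them is $\mathcal R(N)$.

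Throughout, $N$ is *safe*: no reachable marking has two tokens on one place. The guards and the set $\mathcal M_0$ are given by formulas of a decidable first-order theory with equality over $Col$. Such a net belongs to

- the class $\mathbf N_F$ if $\mathcal R(N)$ is finite;
- the class $\mathbf N_{SC}$ of *symbolically compact* nets if, for some $n$, every marking in $\mathcal R(N)$ can be reached by at most $n$ firings.

As usual, there are no parallel arcs and every transition has an input place. In a safe net, this excludes only transitions that never fire or have no arcs at all. The first convention is explicit in [8], and the second is presupposed by its definition of adequate orders. Transitions without output places are allowed.

### 1.2. Symbolic branching processes and configurations

Consider an acyclic net whose places, called *conditions*, and transitions, called *events*, are labeled by a map $h$ into $P$ and $T$, respectively. Assume the following.

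- There is one *initial* condition for each initially marked place, and it has no producer. Every other condition is an output of exactly one event.
- The map $h$ sends the inputs and outputs of an event $e$ bijectively to the input and output places of $h(e)$. The event inherits the arc variables and the guard of $h(e)$.
- An event is determined by its label and its inputs.

We write $f<e$ if there is a nonempty directed path from the event $f$ to the event $e$. The *cone* of $e$ is $[e]=\{f\mid f\le e\}$. A set of events is *causally closed* if it contains the cones of its members.

Each event $e$ has its own copy $v_e$ of every variable $v\in Var(h(e))$. The color on a condition $b$ is described by a variable $x_b$. This is $v_e$ if $e$ produces $b$ along an arc labeled $v$, and a new variable if $b$ is initial. Let $\mathit{init}$ express that the variables of the initial conditions describe a marking in $\mathcal M_0$. For an event $e$ and a finite set $C$ of events, put

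$$
\mathit{loc}(e)=\iota(h(e))[v\leftarrow v_e]\ \wedge\bigwedge_{b\xrightarrow{v}e}v_e=x_b,
\qquad
\mathit{pred}(C)=\mathit{init}\wedge\bigwedge_{e\in C}\mathit{loc}(e).
$$

**Definition 1.1 (Configuration).** A *configuration* is a finite, causally closed set $C$ of events such that no two of its events share an input and $\mathit{pred}(C)$ is satisfiable. An *instantiation* of $C$ assigns colors to the variables of the initial conditions and of the events of $C$ so that $\mathit{pred}(C)$ holds.

A causally closed subset of a configuration is again a configuration. The *cut* $\mathrm{cut}(C)$ consists of the conditions that are initial or produced by $C$, and are not consumed by $C$. An instantiation $\theta$ puts the color $\theta(x_b)$ on each $b\in\mathrm{cut}(C)$. We denote this colored cut by $\mathrm{cut}(C,\theta)$, and its image under $h$ by $\mathrm{mark}(C,\theta)$. The markings *represented* by $C$ are

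$$\mathcal M(C)=\{\mathrm{mark}(C,\theta)\mid\theta\text{ is an instantiation of }C\}.$$

In particular, $\mathcal M(\emptyset)=\mathcal M_0$.

The labeled net is a *symbolic branching process* of $N$ if every cone is a configuration. The *symbolic unfolding* $\Upsilon$ is the maximal one [1], obtained from the initial conditions by attaching every event that these rules permit, each with fresh outputs. The branching processes of $N$ are the *prefixes* of $\Upsilon$. From now on, events and configurations are those of $\Upsilon$.

### 1.3. Extending a configuration by one event

An event $e$ *extends* a configuration $C$ if $e\notin C$ and $C\cup\{e\}$ is a configuration. The next lemma relates such extensions to firings in $N$.

**Lemma 1.2.** *Let $C$ be a configuration and $t\in T$. Then $\mathcal M(C)\subseteq\mathcal R(N)$, and the following hold.*

*(a) An event labeled $t$ extends $C$ if and only if $t$ is enabled in some marking of $\mathcal M(C)$. This event $e$ is then unique, and we write $C\cdot t=C\cup\{e\}$.*

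*(b) In that case, the instantiations of $C\cdot t$ are the pairs $(\theta,\sigma)$ such that $\theta$ instantiates $C$ and $\mathrm{mark}(C,\theta)[t,\sigma\rangle$. Each such pair satisfies $\mathrm{cut}(C,\theta)[e,\sigma\rangle$, and*

$$\mathcal M(C\cdot t)=\{M'\mid M[t\rangle M'\text{ for some }M\in\mathcal M(C)\}.\tag{1}$$

**Proof.** We first prove (a) and (b) assuming $\mathcal M(C)\subseteq\mathcal R(N)$. Since $\mathcal M(C)$ is nonempty and $N$ is safe, the conditions in $\mathrm{cut}(C)$ have distinct labels.

Adding a new event to $C$ preserves causal closure and creates no shared input exactly when the event's inputs lie in $\mathrm{cut}(C)$. If some input place of $t$ does not occur as a label in this cut, then no event labeled $t$ extends $C$, and no marking of $\mathcal M(C)$ enables $t$. Otherwise there is exactly one candidate $e$, whose inputs are the conditions of the cut labeled by the input places of $t$. It is not in $C$, since its inputs are unconsumed.

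Now $\mathit{pred}(C\cup\{e\})=\mathit{pred}(C)\wedge\mathit{loc}(e)$. A solution consists of an instantiation $\theta$ of $C$ and a mode $\sigma$ of $t$ that agrees with the colors on the inputs of $e$. This agreement says precisely that $\mathrm{cut}(C,\theta)[e,\sigma\rangle$, or equivalently that $\mathrm{mark}(C,\theta)[t,\sigma\rangle$. If a solution exists, then $C\cup\{e\}$ and its subset $[e]$ satisfy Definition 1.1, so $e$ belongs to $\Upsilon$ by maximality. The new cut arises by replacing the inputs of $e$ by its outputs, which are colored according to $\sigma$. This gives (1).

By (1), the inclusion $\mathcal M(C)\subseteq\mathcal R(N)$ passes from $C$ to $C\cdot t$. It holds for $\emptyset$, and every nonempty configuration has the form $C\cdot t$, as one sees by deleting a causally maximal event. So it holds for all configurations. ∎

Induction on $k$, using (1), gives the following.

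**Corollary 1.3.** *A marking can be reached by $k$ firings if and only if it is represented by a configuration with $k$ events.*

## 2. Finite & complete prefixes from optimal configurations

**Definition 2.1 (Complete prefix [8]).** A prefix $\beta$ of $\Upsilon$ is *complete* if every $M\in\mathcal R(N)$ has a configuration $C$ of $\beta$ and an instantiation $\theta$ of $C$ such that

- i) $M=\mathrm{mark}(C,\theta)$;
- ii) whenever $M[t,\sigma\rangle$, some event $e$ of $\beta$ labeled $t$ satisfies $\mathrm{cut}(C,\theta)[e,\sigma\rangle$.

### 2.1. Adequate orders and optimal configurations

**Definition 2.2 (Adequate order).** A strict partial order $\prec$ on configurations is *adequate* if

- i) it is well-founded;
- ii) $C'\subsetneq C$ implies $C'\prec C$;
- iii) if $C'\prec C$ and $t$ is enabled in a marking of $\mathcal M(C')\cap\mathcal M(C)$, then $C'\cdot t\prec C\cdot t$.

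It *refines size* if $|C'|<|C|$ implies $C'\prec C$.

In [8, Def. 2.5], the third condition is imposed for every finite set $D$ of events that can fire after $C'$ from a marking in $\mathcal M(C')\cap\mathcal M(C)$. It requires $C'\cup D\prec C\cup\varphi(D)$, where $\varphi(D)$ is the equally labeled copy of $D$ that extends $C$. Our condition is the case $|D|=1$. Indeed, under the hypothesis of iii), Lemma 1.2(b) shows that the new event of $C'\cdot t$ can fire from the common marking, and Lemma 1.2(a) shows that its copy can only be the new event of $C\cdot t$. Our results therefore cover every order that is adequate in the sense of [8].

We fix an adequate order $\prec$. Since the algorithm compares configurations, $\prec$ is understood to be decidable.

**Definition 2.3 (Optimal configuration).** A configuration is *optimal for* a marking $M$ if it is $\prec$-minimal among the configurations representing $M$. It is *optimal* if it is optimal for some marking.

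By Corollary 1.3 and well-foundedness, every reachable marking has an optimal configuration. The following lemma is the central step.

**Lemma 2.4.** *Every configuration contained in an optimal configuration is optimal.*

**Proof.** Let $C\cdot t$ be optimal for $M'$. By (1), there is $M\in\mathcal M(C)$ with $M[t\rangle M'$. If some $C'\prec C$ represented $M$, then $C'\cdot t$ would represent $M'$ by Lemma 1.2, and $C'\cdot t\prec C\cdot t$ by adequacy. This is impossible, so $C$ is optimal for $M$.

Thus deleting a causally maximal event preserves optimality. Every sub-configuration $D$ is obtained by such deletions: as $D$ is causally closed, an event that is maximal among those outside $D$ is maximal overall. ∎

### 2.2. The algorithm and its correctness

**Definition 2.5 (Cut-off and cut-off\* events [8]).** An event $e$ of a prefix $\beta$ is a *cut-off\** event of $\beta$ if

$$\mathcal M([e])\subseteq\bigcup_{C\prec[e]}\mathcal M(C),\tag{2}$$

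where $C$ ranges over the configurations of $\beta$. It is a *cut-off* event of $\beta$ if (2) holds with $C$ ranging only over the cones of $\beta$.

It makes no difference to the proofs whether $\emptyset$ is counted as a cone.

The *possible extensions* $PE(\beta)$ are the events of $\Upsilon$ outside $\beta$ whose inputs all lie in $\beta$. The algorithm of [8] can be run with either of the two criteria.

**Algorithm 1** (generalized ERV-algorithm [8]).

```
Fin := the initial conditions;  pe := PE(Fin);  cutoff := ∅
while pe ≠ ∅ do
    pick e in pe whose cone [e] is ≺-minimal
    if [e] ∩ cutoff = ∅ then
        add e and its outputs to Fin
        pe := PE(Fin)
        if e meets the chosen criterion in Fin then add e to cutoff
    else
        remove e from pe
return Fin
```

Each iteration is effective, as we check independently in Section 4.

Fix a run, not yet known to terminate. An event added during the run is *marked* if it is put into `cutoff`, and *unmarked* otherwise. An event $e$ of $\Upsilon$ is *free* if no $f<e$ is marked. When an event is picked, its proper predecessors have already been added and tested. Hence a picked event is added if and only if it is free.

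Under either criterion, (2) shows that the cone of a marked event is not optimal. By Lemma 2.4, an optimal configuration therefore contains no marked event. Consequently,

$$\text{if }C\text{ is optimal, then }C\text{ and every }C\cdot t\text{ consist of free events.}\tag{3}$$

**Lemma 2.6.** *A configuration $D$ of free events is contained in $\mathit{Fin}$ whenever an event $e$ with $D\prec[e]$ is picked, and also when the loop ends.*

**Proof.** Suppose that $D$ is not contained in $\mathit{Fin}$ when the loop condition is tested. A causally minimal missing event $f\in D$ is a possible extension, so it entered $\mathit{pe}$ when this set was last computed. Being free, it has not been discarded. Hence the loop does not end. No $e$ with $D\prec[e]$ is picked either, since $[f]\subseteq D$ would give $[f]\prec[e]$. ∎

**Proposition 2.7.** *Suppose that, for some $d$, every causal chain of unmarked events has at most $d$ members. Then the run terminates, and its result is finite and complete.*

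**Proof.** *Termination.* The *depth* of an event is the largest number of events in a causal chain ending in it. All proper predecessors of an added event are unmarked, so added events have depth at most $d+1$.

For each $k$, only finitely many events have depth at most $k$. This follows by induction, since an event is determined by its label and its inputs, and the inputs are initial or produced at smaller depth. Thus finitely many events are added. Every iteration that adds no event shrinks the finite set $\mathit{pe}$, so the run terminates.

*Completeness.* Let $M\in\mathcal R(N)$. Choose $C$ optimal for $M$, and $\theta$ with $\mathrm{mark}(C,\theta)=M$. By (3) and Lemma 2.6, the result contains $C$ and every $C\cdot t$. If $M[t,\sigma\rangle$, then by Lemma 1.2 the configuration $C\cdot t$ exists and its new event $e$ satisfies $\mathrm{cut}(C,\theta)[e,\sigma\rangle$. ∎

For each of the two classes of nets, it remains to find $d$. We begin with $\mathbf N_F$.

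**Theorem 2.8** ([8, Sec. 2.2])**.** *Let $N\in\mathbf N_F$ and let $\prec$ be adequate. With either criterion, Algorithm 1 terminates and returns a complete finite prefix of $\Upsilon$. If $\prec$ is total, at most $|\mathcal R(N)|$ events of this prefix are unmarked.*

**Proof.** For each unmarked event $e$, choose a marking $\mu(e)\in\mathcal M([e])$ that was missing from the union in (2) when $e$ was tested. Let $f$ and $e$ be unmarked with $[f]\prec[e]$. The events of $[f]$ are free, so by Lemma 2.6 the cone $[f]$ took part in that test. Hence $\mu(f)\ne\mu(e)$.

A set of unmarked events with pairwise comparable cones thus has at most $|\mathcal R(N)|$ members. This applies to causal chains, so Proposition 2.7 gives the first claim. If $\prec$ is total, it applies to the set of all unmarked events. ∎

## 3. Handling symbolically compact nets

For nets in $\mathbf N_{SC}$, comparison with cones alone does not ensure termination [8, Sec. 4.2]. The cut-off\* criterion does, because it detects every added event whose cone is not optimal.

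**Theorem 3.1** ([8, Thm. 4.4])**.** *Let $N\in\mathbf N_{SC}$ and let $\prec$ be an adequate order that refines size. With the cut-off\* criterion, Algorithm 1 terminates and returns a complete finite prefix of $\Upsilon$.*

**Proof.** Let $n$ firings suffice to reach every marking in $\mathcal R(N)$. By Corollary 1.3, each of these markings is represented by a configuration with at most $n$ events. Since $\prec$ refines size, optimal configurations have at most $n$ events.

Let $e$ be an added event whose cone is not optimal, and let $M\in\mathcal M([e])$. Some configuration $C\prec[e]$ represents $M$. Choose a $\prec$-minimal one, which by transitivity is optimal for $M$. By (3) and Lemma 2.6, $C$ is contained in $\mathit{Fin}$ when $e$ is picked. As $M$ was arbitrary, (2) holds and $e$ is marked.

Every unmarked event therefore has an optimal cone, and this cone has at most $n$ events. Proposition 2.7 applies with $d=n$. ∎

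The proof also identifies the result. By Lemma 2.6, its events are exactly the free ones, and an added event is unmarked exactly when its cone is optimal. So the result contains an event $e$ if and only if $[f]$ is optimal for all $f<e$. As for the canonical prefixes of [5], it does not depend on the choices made during the run.

## 4. Deciding cut-offs symbolically

It remains to check that one iteration of Algorithm 1 takes finite time. At every moment, $\mathit{Fin}$ is finite. To compute $PE(\mathit{Fin})$, we try each of the finitely many choices of a label and inputs, and test whether the resulting cone is a configuration. This requires a structural check and one satisfiability query.

For the test (2), let $C$ be a configuration and $Q(C)=h(\mathrm{cut}(C))$. Take a variable $y_p$ for each place $p$, and define

$$\Phi_C=\exists\bar x\ \Big(\mathit{pred}(C)\wedge\bigwedge_{b\in\mathrm{cut}(C)}y_{h(b)}=x_b\Big),$$

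where $\bar x$ lists the variables assigned by an instantiation of $C$. This formula is the definition of $\mathcal M(C)$ written out, so its solutions $(y_p)_{p\in Q(C)}$ are exactly the markings in $\mathcal M(C)$. Hence (2) is equivalent to the sentence

$$\forall\bar y\ \Big(\Phi_{[e]}\Rightarrow\bigvee_{\substack{C\prec[e]\\ Q(C)=Q([e])}}\Phi_C\Big).$$

Here $C$ ranges over the finitely many configurations, respectively cones, of $\mathit{Fin}$. The sentence belongs to the theory of the guards, so its truth is decidable. This completes the proofs of Theorems 2.8 and 3.1.

Testing such an implication is the method of [8, Sec. 5]. The formula used there, however, includes only the predicates of events that causally precede a condition of the cut. It is equivalent to $\Phi_C$ if every transition has an output place. Otherwise it may have too many solutions.

**Example 4.1.** Let $Col=\mathbb N$. A transition $s$ consumes the only initial token and puts the same arbitrary color on two places $p$ and $q$. A transition $t$ consumes a color $x$ from $p$, has the guard $x=0$, and has no output. The configuration $(\emptyset\cdot s)\cdot t$ represents only the marking with color $0$ on $q$. The event labeled $t$ precedes no condition of the cut, and omitting its predicate admits every color on $q$. Thus [8, Lemma 5.1] needs the predicate of the whole configuration, as in $\Phi_C$.

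## 5. Conclusions

Both correctness theorems of [8] follow from three facts. Extending a configuration by one event applies one transition to its set of markings. Optimality survives the deletion of a last event. The algorithm builds every configuration of free events before it picks a larger cone. The two classes of nets differ only in the bound on chains of unmarked events. For $\mathbf N_F$ it is the number of reachable markings. For $\mathbf N_{SC}$, with the cut-off\* criterion and an order refining size, it is the number of firings needed to reach them.
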